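# A Short Proof of Weak Convergence for Specification Tests of Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the limit theorem of Kheifets (2015) for the empirical process of current and lagged probability integral transforms with estimated parameters. The whole remainder in the expansion of this process is a sum of two martingales, one over even dates and one over odd dates, so an elementary exponential bound and a single grid control it. Joint convergence with the estimator follows from the martingale central limit theorem without blocking. One argument covers the null, local alternatives and bootstrap sequences, under weaker smoothness assumptions. We also state two conditions that the original proof uses tacitly, and show that the theorem is false without them.

**Keywords:** Conditional distribution, Empirical process, Martingale, Parameter uncertainty, Probability integral transform.

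## 1 INTRODUCTION

This paper simplifies the asymptotic theory of a goodness-of-fit test for dynamic models. Consider a real time series $Y_t$, and write $\Omega_t$ for the sigma-field of $Y_{t-1},Y_{t-2},\ldots$. A model is a family of $\Omega_t$-measurable distribution functions $F_t(\cdot\mid\theta)$, $\theta\in\Theta\subset\mathbb R^L$. The hypothesis of interest is

$H_0$: there is $\theta_0\in\Theta$ such that, for every $t$, the distribution function of $Y_t$ given $\Omega_t$ is $F_t(\cdot\mid\theta_0)$.

The test starts from a fact that goes back to Rosenblatt (1952).

**Proposition 1.1.** *Let the distribution function $G_t$ of $Y_t$ given $\Omega_t$ be continuous and strictly increasing. Then $W_t=G_t(Y_t)$ is uniform on $[0,1]$ and independent of $\Omega_t$. In particular, the $W_t$ are iid.*

Kheifets (2015) checks uniformity and independence together, through the empirical distribution of consecutive pairs of estimated transforms. The main theorem of that paper gives the limit of the resulting process under $H_0$, under local alternatives and along bootstrap sequences (Propositions 3.2, 3.3 and 3.5 there, in the arXiv numbering). It extends the analysis of estimation effects by Durbin (1973) and Bai (2003), and it underlies the multivariate tests of Kheifets (2018).

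The original proof splits a remainder into three sums. One is handled by Rosenthal's inequality for sixth moments, an iterated Hölder inequality and two grids with balanced meshes. For the other two, the reader is referred to an argument of Koul (1996). Joint convergence with the estimator is then proved by blocking.

We keep the remainder in one piece and condition two dates back. Its terms are then centered and small in conditional mean absolute value, which is all that an exponential bound requires. A shift of the summation index replaces the blocking. We use no result on residual empirical processes. Apart from basic facts on convergence, we need only Donsker's theorem for iid points in the square and the martingale central limit theorem.

The reduction to predictable thresholds and the form of the centering term are due to Kheifets (2015). Bracketing residual indicators on a grid is classical (Boldin, 1982). Exponential martingale bounds (Freedman, 1975) were applied to one-parameter residual processes by Koul and Ossiander (1994) and Lee and Wei (1999); see also Berenguer-Rico, Johansen and Nielsen (2019). Splitting a dependent sum by residue classes appears in Hoeffding (1963), and the index shift is the simplest case of the method of Gordin (1969). Our contribution is to see that these devices dispose of the entire lagged remainder at once. Lagged residual processes in other settings are studied by Ghoudi and Rémillard (2018) and by Ghoudi, Nasri and Rémillard (2024). The latter assume differentiability in the parameter and take joint convergence with the estimator as a hypothesis.

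Section 2 defines the process and its remainder, and Section 3 states the results. Section 4 compares them with the original statement. Section 5 treats more lags, and Section 6 concludes. The appendices contain the proofs.

## 2 THE TEST PROCESS

We treat all sampling schemes together. Fix $\delta\ge0$ and a nonrandom sequence $\theta_n\in\Theta$. In the sample of size $n$, let the distribution function of $Y_t$ given $\Omega_t$ be
$$
G_t=(1-\epsilon_n)F_t(\cdot\mid\theta_n)+\epsilon_nH_t,\qquad \epsilon_n=\delta/\sqrt n<1,
$$
where $H_t$ is an $\Omega_t$-measurable distribution function. The three cases of interest are:

- the null, where $\delta=0$ and $\theta_n=\theta_0$;
- local alternatives, where $\delta>0$ and $\theta_n=\theta_0$;
- bootstrap sequences, where $\delta=0$ and $\theta_n\to\theta_0$.

All probability statements, including the assumptions, refer to the scheme under consideration. Unmarked sums run over $t=2,\ldots,n$. We take $\Theta$ Borel, the distribution functions jointly measurable and the sigma-fields complete, so that the suprema below are measurable.

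**Assumption 2.1.** The functions $F_t(\cdot\mid\theta)$, and $H_t$ if $\delta>0$, are continuous and strictly increasing.

For $x\in[0,1]$ and $u\in\Theta$, put
$$
I_t(x,u)=1\{F_t(Y_t\mid u)\le x\},\qquad J_t(x)=1\{W_t\le x\}.
$$
For $r=(r_1,r_2)\in[0,1]^2$, define
$$
V_n(r,u)=\frac1{\sqrt n}\sum\big[I_t(r_1,u)I_{t-1}(r_2,u)-r_1r_2\big],\qquad
V_n^0(r)=\frac1{\sqrt n}\sum\big[J_t(r_1)J_{t-1}(r_2)-r_1r_2\big].
$$
Given an estimator $\hat\theta$, the test process is $\hat V_n=V_n(\cdot,\hat\theta)$. The test statistics are $\Gamma(\hat V_n)$, where $\Gamma$ is continuous for the supremum norm. Examples are $\sup|\hat V_n|$ and $\int\hat V_n^2$. Normalizing by $\sqrt{n-1}$, as in the original, changes no limit.

With $F_t^{-1}(0\mid u)=-\infty$ and $F_t^{-1}(1\mid u)=\infty$, set
$$
\eta_t(x,u)=F_t\big(F_t^{-1}(x\mid u)\mid\theta_n\big),\qquad
\gamma_t(x,u)=H_t\big(F_t^{-1}(x\mid u)\big).
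$$
Both are $\Omega_t$-measurable and nondecreasing in $x$. Applying $G_t$ to the inequality $Y_t\le F_t^{-1}(x\mid u)$ gives
$$
I_t(x,u)=1\{W_t\le q_t(x,u)\},\qquad q_t=(1-\epsilon_n)\eta_t+\epsilon_n\gamma_t. \tag{2.1}
$$
For $a$ equal to $\eta$, $\gamma$ or $q$, let
$$
K_n^a(r,u)=\sum\Big[\big(a_t(r_1,u)-r_1\big)I_{t-1}(r_2,u)+r_1\big(a_{t-1}(r_2,u)-r_2\big)\Big].
$$
We then have the exact decomposition
$$
V_n(r,u)=V_n^0(r)+\frac1{\sqrt n}K_n^q(r,u)+\frac1{\sqrt n}\sum Z_t(r,u), \tag{2.2}
$$
where
$$
Z_t=I_tI_{t-1}-J_tJ_{t-1}-(q_t-r_1)I_{t-1}-r_1(q_{t-1}-r_2). \tag{2.3}
$$
In this abbreviated notation, functions dated $t$ are evaluated at $(r_1,u)$ and functions dated $t-1$ at $(r_2,u)$.

Proposition 1.1 gives $E(I_t\mid\Omega_t)=q_t$ and $E(J_t\mid\Omega_t)=r_1$. Therefore
$$
E(Z_t\mid\Omega_t)=r_1\big[(I_{t-1}-q_{t-1})-(J_{t-1}-r_2)\big],
\qquad\text{so}\qquad E(Z_t\mid\Omega_{t-1})=0. \tag{2.4}
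$$
Thus the $Z_t$ are martingale differences along even dates, and also along odd dates.

A second identity deals with $V_n^0$. The variables
$$
m_t(r)=\big(J_t(r_1)-r_1\big)J_{t-1}(r_2)+r_1\big(J_t(r_2)-r_2\big)
$$
satisfy $E(m_t(r)\mid\Omega_t)=0$, and telescoping gives
$$
V_n^0(r)=\frac1{\sqrt n}\sum m_t(r)+\frac{r_1\big(J_1(r_2)-J_n(r_2)\big)}{\sqrt n}. \tag{2.5}
$$

## 3 ASYMPTOTIC PROPERTIES

We first consider $V_n^0$, which is the test process under the null when the parameter is known. The symbol $\Rightarrow$ denotes weak convergence in the space of bounded functions on $[0,1]^2$.

**Proposition 3.1.** *Under Assumption 2.1, $V_n^0\Rightarrow V_\infty$, a continuous centered Gaussian process with covariance*
$$
C(r,s)=(r_1\wedge s_1)(r_2\wedge s_2)+(r_1\wedge s_2)r_2s_1+(r_2\wedge s_1)r_1s_2-3r_1r_2s_1s_2.
$$

To describe the effect of estimation, let $B_n=\{u\in\Theta:\|u-\theta_n\|\le M/\sqrt n\}$ and $w_n=(\log n)^{-4}$.

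**Assumption 3.1.** There is a continuous $h:[0,1]^2\to\mathbb R^L$ such that, for every $M<\infty$:

(a) $\displaystyle\max_{1\le t\le n}\ \sup_{x\in[0,1],\,u\in B_n}|\eta_t(x,u)-x|=o_p(w_n)$;

(b) $\displaystyle\sup_{x\in[0,1]}\sum\ \sup_{u,v\in B_n,\ \|u-v\|\le\sqrt L/n}|\eta_t(x,u)-\eta_t(x,v)|=o_p(\sqrt n)$;

(c) $\displaystyle\sup_{r\in[0,1]^2,\,u\in B_n}\big|n^{-1/2}K_n^\eta(r,u)+h(r)'\sqrt n(u-\theta_n)\big|=o_p(1)$.

This asks less than Assumption 3.2 of Kheifets (2015). Part (a) replaces a bound of order $n^{-1/2}$ in expectation, and part (b) is a single instance of the original (b). Our (c) is the original (d). The original (c) is not needed.

The next assumption defines the drift under local alternatives.

**Assumption 3.2.** If $\delta>0$, there is a continuous nonrandom function $k$ such that $n^{-1}K_n^\gamma(r,\theta_n)\to_p k(r)$ for each $r$. If $\delta=0$, put $k=0$.

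**Proposition 3.2.** *Under Assumptions 2.1, 3.1 and 3.2, for every $M<\infty$,*
$$
\sup_{r\in[0,1]^2,\,u\in B_n}\big|V_n(r,u)-V_n^0(r)+h(r)'\sqrt n(u-\theta_n)-\delta k(r)\big|=o_p(1).
$$

It remains to specify the behavior of the estimator.

**Assumption 3.3.** There are $\Omega_{t+1}$-measurable vectors $\psi_t=\psi_{nt}$ with $E(\psi_t\mid\Omega_t)=0$ and $\sum_{t=1}^nE\|\psi_t\|^2=O(n)$, and nonrandom $\mu$, $\Psi$ and $c(r)$, such that:

(a) $\sqrt n(\hat\theta-\theta_n)=\delta\mu+n^{-1/2}\sum_{t=1}^n\psi_t+o_p(1)$ and $n^{-1}\sum_{t=1}^n\psi_t\psi_t'\to_p\Psi$;

(b) $\max_{1\le t\le n}\|\psi_t\|=o_p(\sqrt n)$;

(c) $n^{-1}\sum m_t(r)\psi_t\to_p c(r)$ for each $r$.

We can now state the main result.

**Proposition 3.3.** *Under Assumptions 2.1 and 3.1–3.3,*
$$
\hat V_n\Rightarrow V_\infty-h'\psi_\infty+\delta k-\delta h'\mu,
$$
*where $(V_\infty,\psi_\infty)$ is jointly centered Gaussian, $\operatorname{Var}\psi_\infty=\Psi$ and $E[V_\infty(r)\psi_\infty]=c(r)$. Hence, for every continuous $\Gamma$,*
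$$
\Gamma(\hat V_n)\to_d\Gamma(V_\infty-h'\psi_\infty+\delta k-\delta h'\mu).
$$

Under the null the limit is $\Gamma(V_\infty-h'\psi_\infty)$. It is the same along every sequence $\theta_n\to\theta_0$ for which the assumptions hold with the $h$, $\Psi$ and $c$ of $\theta_0$. This is the statement that justifies the parametric bootstrap. As in the original proof, the neighborhoods $B_n$ are centered at $\theta_n$ in that case.

## 4 RELATION TO THE ORIGINAL STATEMENT

Assumption 3.3(a) is the original assumption on the estimator. The moment bound preceding it follows from the existence of the limiting covariance, which is also assumed there. This section accounts for the remaining differences. Nothing in it is used in the proofs.

### 4.1 Negligibility of the summands

Assumption 3.3(b) is implied by the Lindeberg condition that the original proof invokes. It can also be derived from the original hypotheses. Suppose that
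$$
n^{-1}\sum_{t\le sn}\|\psi_t\|^2\to_p s\operatorname{tr}\Psi\qquad\text{for all }s\in(0,1]. \tag{4.1}
$$
Cutting the sample into $\ell$ equal blocks gives $\max_t\|\psi_t\|^2/n\le\operatorname{tr}\Psi/\ell+o_p(1)$ for every $\ell$, which is (b).

Under the null, (4.1) is just (a) at sample size $\lfloor sn\rfloor$. The same holds for bootstrap sequences, because the original imposes (a) along every $\theta_n\to\theta_0$. Under local alternatives with fixed initial conditions, (4.1) holds when (a) is imposed for every $\delta$. Indeed, the first $\lfloor sn\rfloor$ observations then follow the scheme with $\delta\sqrt s$ in place of $\delta$, up to $O(n^{-1/2})$ in total variation.

### 4.2 Two tacit conditions

The original statement lists neither Assumption 3.3(c) nor the continuity of $k$. Its proof needs them where it asserts the convergence of conditional variances and the regularity of the thresholds under local alternatives. Condition (c) follows from the ergodic theorem when $(W_t,\psi_t)$ is stationary and ergodic. Since the averages in (c) are bounded in $L^2$, $c(r)$ equals the limit of covariances used in the original.

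Neither condition can be dropped. Let $F_t(y\mid\theta)=\Phi(y-\theta)$ and $\theta_n=0$, with $\Phi$ the standard normal distribution function. Then
$$
\eta_t(x,u)=x+u\,\Phi'(\Phi^{-1}(x))+O(u^2)
$$
uniformly in $x$, and all the original smoothness conditions hold. For iid standard normal $X_t$, let $(A,N)$ be the Gaussian limit of $n^{-1/2}\sum\big(1\{X_t\le0\}-\tfrac12,\ X_t\big)$. Its variances are $1/4$ and $1$, and its covariance is $-\kappa$, where $\kappa=\Phi'(0)$. In both examples below, a literal reading of the original statement would make $\hat V_n(1/2,1)$ asymptotically normal.

*Without Assumption 3.3(c).* Take $Y_t=X_t$, $S=\operatorname{sign}Y_1$ and $\hat\theta=S\bar Y$, with $\psi_1=0$ and $\psi_t=SY_t$ for $t\ge2$. Parts (a) and (b) hold, and all covariances converge. By Proposition 3.2, $\hat V_n(1/2,1)\to_d A+\kappa SN$, with $S$ independent of $(A,N)$. This is an equal mixture of centered normal laws with variances $1/4-\kappa^2$ and $1/4+3\kappa^2$, so it is not normal.

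*Without continuity of $k$.* Take $\delta>0$, $H_t(y)=\Phi(ty)$ and $\hat\theta=\bar Y$. Then $k$ exists, but $k(\cdot,1)$ jumps at $1/2$. We can generate the sample by replacing each $X_t$ with $X_t/t$, independently with probability $\epsilon_n$. This changes $\sqrt n\bar Y$ by $o_p(1)$. Among the $\delta\sqrt n(1+o_p(1))$ replaced observations, the fraction below $\bar Y$ moves from $1/2+o_p(1)$ to $1\{\bar Y>0\}+o_p(1)$. Proposition 3.2, applied to the $X_t$, therefore gives
$$
\hat V_n(1/2,1)\to_d A+\kappa N+(\delta/2)\operatorname{sign}N.
$$
Since $A+\kappa N$ is normal and independent of $N$, this limit is not normal.

### 4.3 Two misprints

The original condition (d) is printed with the opposite sign of $h$. Our sign is the one that yields the stated limit $V_\infty-h'\psi_\infty$.

The printed formula for $k$ evaluates the lagged indicator at $\gamma_{t-1}(r_2,\theta_0)$, where we have $r_2$. To check which is right, take iid data with a known parameter and put $g(x)=\gamma_t(x,\theta_0)-x$. Then
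$$
EV_n(r,\theta_0)=\frac{n-1}{\sqrt n}\Big[\big(r_1+\epsilon_ng(r_1)\big)\big(r_2+\epsilon_ng(r_2)\big)-r_1r_2\Big]\to\delta\big[r_2g(r_1)+r_1g(r_2)\big].
$$
This is our $\delta k(r)$. The printed formula would add $\delta g(r_1)g(r_2)$.

## 5 PROCESSES WITH MORE LAGS

The control of the remainder does not depend on having two coordinates. Fix lags $0=l_1<\dots<l_p$, and let $I^{(j)},J^{(j)},q^{(j)}$ be dated $t-l_j$ and evaluated at $(r_j,u)$. Replace (2.3) by
$$
Z_t=\prod_{j=1}^pI^{(j)}-\prod_{j=1}^pJ^{(j)}-\sum_{j=1}^p\Big(\prod_{i<j}r_i\Big)\big(q^{(j)}-r_j\big)\prod_{i>j}I^{(i)}.
$$
Substituting $I^{(j)}$ for $q^{(j)}$ in the $j$th term leaves its mean given $\Omega_{t-l_j}$ unchanged. After this substitution, the last sum telescopes to $\prod I^{(j)}-\prod r_j$. Hence $E(Z_t\mid\Omega_{t-l_p})=0$. Appendix A now applies with residue classes modulo $l_p+1$ in place of even and odd dates, and with constants that depend on the lags.

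## 6 CONCLUSION

The limit theory of the test follows from two identities. Identity (2.4) turns the remainder into two martingales with small variance, and identity (2.5) turns the leading term into one martingale. Both use only the predictability of the thresholds and Proposition 1.1. This is why the null, local alternatives and bootstrap sequences need no separate proofs.

## Appendix A: General bound for the remainder

Throughout, $n$ is large. Shifting the range of a sum of bounded terms by one date changes it by $O(1)$, and we do so without comment.

**Lemma A.1.** *For each $n$, consider a collection of sequences $(\xi_t)_{2\le t\le n}$ whose cardinality is at most polynomial in $n$. Suppose that each $\xi_t$ is $\Omega_{t+1}$-measurable and*
$$
|\xi_t|\le3,\qquad E(\xi_t\mid\Omega_{t-1})=0,\qquad E(|\xi_t|\mid\Omega_{t-1})\le6w_n.
$$
*Then the maximum of $|\sum\xi_t|$ over the collection is $o_p(\sqrt n)$.*

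**Proof of Lemma A.1.** Let $\lambda=(nw_n)^{-1/2}=n^{-1/2}\log^2n$, so that $3\lambda\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
E(e^{\pm\lambda\xi_t}\mid\Omega_{t-1})\le1+18\lambda^2w_n=1+18/n.
$$
Let $S$ be the sum of the $\xi_t$ over dates of one parity. The terms of $S$ before $\xi_t$ are $\Omega_{t-1}$-measurable, so successive conditioning gives $Ee^{\pm\lambda S}\le e^{18}$. By Markov's inequality,
$$
P(|S|>\varepsilon\sqrt n)\le2e^{18}\exp(-\varepsilon\log^2n).
$$
This decays faster than any power of $n$. Sum it over the two parities and over the collection. $\square$

Tile $[0,1]\times\mathbb R^L$ by the closed cubes of the lattice of mesh $1/n$. Call their nonempty intersections with $[0,1]\times B_n$ *cells*. There are polynomially many cells. Write $\operatorname{osc}_Qf=\sup_Qf-\inf_Qf$.

**Lemma A.2.** *Let $q_t:[0,1]\times B_n\to[0,1]$ be any $\Omega_t$-measurable functions. Put $I_t=1\{W_t\le q_t\}$ and define $Z_t$ by (2.3). Suppose that*
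$$
\max_{1\le t\le n}\sup_{x,u}|q_t(x,u)-x|=o_p(w_n), \tag{A.1}
$$
$$
\max_{\text{cells }Q}\ \sum\operatorname{osc}_Qq_t=o_p(\sqrt n). \tag{A.2}
$$
*Then $\sup_{r\in[0,1]^2,\,u\in B_n}|\sum Z_t(r,u)|=o_p(\sqrt n)$.*

**Proof of Lemma A.2.** Replace $q_t(x,u)$ by the nearest point of $[x-w_n,x+w_n]$. It remains $\Omega_t$-measurable and $[0,1]$-valued. By (A.1), with probability tending to one no value changes. We may therefore assume that $|q_t(x,u)-x|\le w_n$ always.

*On the grid.* Choose one nonrandom point $(r^*,u^*)$ of $[0,1]^2\times B_n$ in each lattice cube of side $1/n$ that meets this set. At any such point, (2.3) gives $|Z_t|\le3$ and
$$
|Z_t|\le|I_t-J_t|+|I_{t-1}-J_{t-1}|+2w_n.
$$
We have $E(|I_t-J_t|\mid\Omega_t)=|q_t-r_1|\le w_n$, and likewise at date $t-1$. Hence $E(|Z_t|\mid\Omega_{t-1})\le4w_n$. By (2.4) and Lemma A.1,
$$
\max_{(r^*,u^*)}\Big|\sum Z_t(r^*,u^*)\Big|=o_p(\sqrt n). \tag{A.3}
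$$

*Off the grid.* For a cell $Q$,
$$
\operatorname{osc}_QI_t\le D_t^Q:=1\{\textstyle\inf_Qq_t<W_t\le\sup_Qq_t\},
$$
and $E(D_t^Q\mid\Omega_t)=\operatorname{osc}_Qq_t\le2w_n+1/n\le3w_n$. So Lemma A.1 applies to $\xi_t=D_t^Q-\operatorname{osc}_Qq_t$. Together with (A.2), it gives
$$
\max_Q\sum\operatorname{osc}_QI_t=o_p(\sqrt n). \tag{A.4}
$$
The same bound holds for $J_t$, which is the special case $q_t(x,u)=x$.

Now $Z_t$ is a fixed polynomial in $I_t,I_{t-1},J_t,J_{t-1},q_t,q_{t-1},r_1,r_2$. These all lie in $[0,1]$, so $Z_t$ is Lipschitz in them with an absolute constant. If $(r^*,u^*)$ was chosen in a cube containing $(r,u)$, then $(r_i,u)$ and $(r_i^*,u^*)$ share a cell for $i=1,2$. Hence, for an absolute constant $C_0$,
$$
\sum|Z_t(r,u)-Z_t(r^*,u^*)|\le C_0\Big(1+\max_Q\sum\big[\operatorname{osc}_QI_t+\operatorname{osc}_QJ_t+\operatorname{osc}_Qq_t\big]\Big).
$$
The right side does not depend on $(r,u)$, and it is $o_p(\sqrt n)$ by (A.2) and (A.4). Combine this with (A.3). $\square$

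## Appendix B: Proofs of Propositions

We use three textbook results. Call processes $X_n$ on $[0,1]^2$ *asymptotically equicontinuous* if, for every $\varepsilon>0$,
$$
\lim_{a\downarrow0}\limsup_nP\Big(\sup_{\|r-s\|\le a}|X_n(r)-X_n(s)|>\varepsilon\Big)=0.
$$

- **(F1)** The empirical process of iid uniform points in $[0,1]^2$ is asymptotically equicontinuous (Donsker's theorem; van der Vaart and Wellner, 1996, Section 2.1).
- **(F2)** If asymptotically equicontinuous processes with bounded paths have convergent finite-dimensional distributions, they converge weakly to a process with continuous paths (ibid., Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8).
- **(F3)** Let $X_{nt}$ be a martingale difference array such that $\max_t|X_{nt}|\to_p0$, $E\max_tX_{nt}^2=O(1)$ and $\sum_tX_{nt}^2\to_p\sigma^2$, a constant. Then $\sum_tX_{nt}\to_dN(0,\sigma^2)$ (McLeish, 1974, Theorem 2.3; Hall and Heyde, 1980, Theorem 3.2 and the remarks following it).

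**Proof of Proposition 1.1.** For $0<x<1$, $P(W_t\le x\mid\Omega_t)=G_t(G_t^{-1}(x))=x$. The earlier $W_s$ are $\Omega_t$-measurable, which gives independence. $\square$

**Proof of Proposition 3.1.** The pairs $(W_t,W_{t-1})$ are iid uniform on the square along even dates, and also along odd dates. Applying (F1) to each half shows that $V_n^0$ is asymptotically equicontinuous. Applying the law of large numbers to each half gives $n^{-1}\sum m_t(r)m_t(s)\to_pE[m_2(r)m_2(s)]$. This expectation equals
$$
(r_1\wedge s_1-r_1s_1)(r_2\wedge s_2)+r_2s_1(r_1\wedge s_2-r_1s_2)+r_1s_2(r_2\wedge s_1-r_2s_1)+r_1s_1(r_2\wedge s_2-r_2s_2),
$$
which is $C(r,s)$. The $m_t(r)$ are bounded martingale differences, so (F3) applies to $n^{-1/2}$ times any finite linear combination $\sum_ja_jm_t(r^j)$. The result follows from (2.5), the Cramér–Wold device and (F2). $\square$

**Proof of Proposition 3.2.** In view of (2.2) and Lemma A.2, it suffices to verify (A.1) and (A.2) and to evaluate $K_n^q$. Condition (A.1) follows from Assumption 3.1(a), because $|q_t-\eta_t|\le\epsilon_n$.

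*The model term.* Write a cell as $Q=[x,x']\times R$, where $x'=x+1/n$, and fix $v\in R$. Monotonicity in the first argument gives
$$
\operatorname{osc}_Q\eta_t\le\operatorname{osc}_R\eta_t(x,\cdot)+\operatorname{osc}_R\eta_t(x',\cdot)+\big[\eta_t(x',v)-\eta_t(x,v)\big].
$$
By Assumption 3.1(b), the first two terms sum over $t$ to $o_p(\sqrt n)$, uniformly in $Q$. Since $K_n^\eta((x,1),v)=\sum(\eta_t(x,v)-x)$, the third term sums to at most
$$
1+K_n^\eta((x',1),v)-K_n^\eta((x,1),v).
$$
This is uniformly $o_p(\sqrt n)$ by Assumption 3.1(c) and the uniform continuity of $h$. Thus
$$
\max_Q\sum\operatorname{osc}_Q\eta_t=o_p(\sqrt n). \tag{B.1}
$$
If $\delta=0$, then $q=\eta$, and Assumption 3.1(c) completes the proof.

*The contamination term.* Let $\delta>0$ and fix an integer $\ell$. For $x\in\{0,1/\ell,\ldots,1\}$, put
$$
T_x=\{y\in[0,1]:|y-x|\le1/\ell\}\times B_n,
$$
and let $x^\pm$ be $x\pm2/\ell$ truncated to $[0,1]$. With probability tending to one, $\eta_t$ and $q_t$ map $T_x$ into $[x^-,x^+]$ for all $t$ and $x$. Note that $\gamma_t(y,u)=\gamma_t(\eta_t(y,u),\theta_n)$ and $I_t(y,u)=J_t(q_t(y,u))$. On that event, monotonicity therefore gives
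$$
\frac1n\sum\big[\operatorname{osc}_{T_x}\gamma_t+\operatorname{osc}_{T_x}I_t\big]
\le\frac1n\sum\big[\gamma_t(x^+,\theta_n)-\gamma_t(x^-,\theta_n)+J_t(x^+)-J_t(x^-)\big]. \tag{B.2}
$$
By Assumption 3.2 at $r=(x^\pm,1)$ and the law of large numbers, the right side converges in probability to
$$
2(x^+-x^-)+k(x^+,1)-k(x^-,1).
$$
Let $b_\ell$ be the largest of these finitely many limits. Since $k$ is uniformly continuous, $b_\ell\to0$ as $\ell\to\infty$.

For $n\ge\ell$, every cell lies in some $T_x$. As $\ell$ is arbitrary, (B.2) gives $\max_Q\sum\operatorname{osc}_Q\gamma_t=o_p(n)$. With (2.1) and (B.1), this proves (A.2).

Next, round the coordinates of $r$ to multiples of $1/\ell$ to obtain $r^*$. By the definition of $K_n^\gamma$ and (B.2), uniformly in $r$ and $u\in B_n$,
$$
n^{-1}\big|K_n^\gamma(r,u)-K_n^\gamma(r^*,\theta_n)\big|\le3(b_\ell+1/\ell)+o_p(1).
$$
Apply Assumption 3.2 at the finitely many points $r^*$, and then let $\ell\to\infty$. This gives $\sup_{r,u}|n^{-1}K_n^\gamma(r,u)-k(r)|=o_p(1)$. Finally, by (2.1) and Assumption 3.1(c),
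$$
\frac{K_n^q(r,u)}{\sqrt n}=(1-\epsilon_n)\frac{K_n^\eta(r,u)}{\sqrt n}+\delta\,\frac{K_n^\gamma(r,u)}{n}=-h(r)'\sqrt n(u-\theta_n)+\delta k(r)+o_p(1),
$$
uniformly in $r$ and $u\in B_n$. $\square$

**Proof of Proposition 3.3.** Fix finitely many points $r^j$, scalars $a_j$ and a vector $b\in\mathbb R^L$. With $m_1=0$, consider the martingale differences
$$
X_{nt}=n^{-1/2}\Big(\sum_ja_jm_t(r^j)+b'\psi_t\Big),\qquad 1\le t\le n.
$$
The $m_t$ are bounded, so Assumption 3.3 gives the two conditions on $\max_t|X_{nt}|$ in (F3). Moreover, by Assumption 3.3 and the proof of Proposition 3.1,
$$
\sum_{t=1}^nX_{nt}^2\to_p\sum_{i,j}a_ia_jC(r^i,r^j)+2\sum_ja_j\,b'c(r^j)+b'\Psi b.
$$
Thus (F3), (2.5) and the Cramér–Wold device give joint finite-dimensional convergence. Since $V_n^0$ is asymptotically equicontinuous, (F2) yields
$$
\big(V_n^0,\ \sqrt n(\hat\theta-\theta_n)\big)\Rightarrow\big(V_\infty,\ \psi_\infty+\delta\mu\big).
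$$
In particular, $\limsup_nP(\hat\theta\notin B_n)\to0$ as $M\to\infty$. We may therefore set $u=\hat\theta$ in Proposition 3.2, which gives
$$
\sup_r\big|\hat V_n(r)-V_n^0(r)+h(r)'\sqrt n(\hat\theta-\theta_n)-\delta k(r)\big|=o_p(1).
$$
Both assertions follow from Slutsky's lemma and the continuous mapping theorem. $\square$
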